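# What survives variational bagging: spurious structure under arbitrary optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational bagging averages variational posteriors fitted to bootstrap samples. In high dimensions a mean-field fit can point confidently in a direction made of noise. Since bootstrap samples overlap heavily, averaging might either remove such a direction or confirm it. We characterize when a direction survives, for every data distribution, dimension and optimizer. Some direction survives if and only if deleting one observation changes the bagged output appreciably, or two disjoint parts of the sample can each predict the direction and agree on its orientation. For symmetric procedures, the second mechanism is impossible when the data have no identifiable principal axis. The first does occur, for coordinate ascent with farthest-point initialization. Under a log-Sobolev inequality it is removed by adding Gaussian noise of variance $\eta^2\gg1/\log n$ before resampling, and this order is sharp. As a consequence, smoothed variational bagging erases the spurious directions of mean-field inference in the two-component Gaussian mixture. This holds for every symmetric optimizer, up to the exact signal strength at which a bootstrap sample becomes informative.

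## 1. Introduction

Mean-field variational Bayes is known to understate uncertainty. Fan, Ohn, Dunson and Lin [11] address this by *variational bagging*, a variational version of the bagged posterior [16]. In regular models of fixed dimension, they show that averaging over bootstrap samples adds a sandwich term to the mean-field covariance. They also recommend the method for multimodal problems, such as mixtures and autoencoders, where different resamples lead to different local fits.

In high dimensions, these local fits may describe nothing but noise. Ghorbani, Javadi and Montanari [12] found a range of signal strengths in which mean-field inference reports latent structure although no estimator can recover any. Existing remedies replace the variational objective by a model-specific TAP free energy [12, 7]. It is not clear that bagging should help. A bootstrap sample of size $n$ shares about 63% of its distinct observations with any other, so the fits see much of the same noise.

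In this work we ask which of the directions found by the individual fits remain in the bagged variational posterior. Since global optima are rarely computable, we allow any fitting algorithm. Our results are the following.

1. We give a distribution-free characterization. Up to a fixed power, the weight of the surviving directions equals the sum of an *influence* term and a *split-sample* term (Theorem 3.1).
2. For sign-symmetric, equivariant procedures, the split-sample term vanishes when no principal axis is identifiable (Theorem 3.2). The noise may be heavy-tailed or far from isotropic.
3. A vanishing amount of smoothing removes the influence term (Theorem 3.3). The required variance, $\eta^2\gg1/\log n$, cannot be lowered (Proposition 3.7).
4. In the two-component mixture, we find the exact signal strength below which smoothed bagging leaves no direction (Proposition 3.6).

The closest earlier results concern particular outputs. Sensitivity to perturbation of the data is known for spin-glass Gibbs measures and ground states [8, 10], and for the top eigenvector of a Wigner matrix, where the threshold is known much more precisely [5]. Symmetry is known to make optimal clusterings unstable across *independent* samples [3]. For arbitrary algorithms, bagging controls the *average* influence of an observation [20, 2]. We know of no earlier result that rules out agreement between overlapping resamples for arbitrary algorithms.

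Section 2 fixes the setting. Section 3 states the results and works through three examples. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Model setup and notation

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be an i.i.d. sample from $P_0$. We write $|\cdot|$ for the Euclidean norm. The Hilbert–Schmidt, operator and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_4$.

The working model, which may be misspecified, has a loading matrix $W\in\mathbb R^{d\times k}$. Examples are the component means of a mixture and the last layer of a decoder. One *replicate* draws a resample, runs an algorithm on it with fresh internal randomness, and returns a distribution $q$ for $W$. The bagged variational posterior is $Q^{\rm bvB}=E[q\mid X]$. We summarize directions by
$$
F=\int\frac{WW^\top}{\|W\|^2}\,dq(W),\qquad \bar F=E[F\mid X],\qquad \mathcal R=E\|\bar F\|^2,
$$
with $0/0=0$. When $k=1$, $\mathcal R$ is the expected squared cosine between two independent draws from $Q^{\rm bvB}$.

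We have $\|\bar F\|_{\rm op}^2\le\|\bar F\|^2\le\|\bar F\|_{\rm op}$. Thus $\mathcal R\to0$ exactly when no direction, even one chosen after seeing the data, carries a non-vanishing share of the loadings. We then say that *no direction survives*. Averaging only $B$ replicates adds at most $1/B$ to $\mathcal R$.

The *bag* $\mathsf B\subset[n]$ is the set of indices in the resample. We use only the following properties, and assume them throughout.

**Assumption 2.1.**

1. **(Resampling)** The bag is exchangeable and independent of $X$. With $\pi=P(1\in\mathsf B)\le\pi_0<1$, it satisfies $P(T\subset\mathsf B)\le\pi^{|T|}$ for all $T\subset[n]$.
2. **(Fitting)** $F$ is positive semidefinite with trace at most one. The conditional mean $F_{\mathsf B}:=E[F\mid X,\mathsf B]$ equals $f_{|\mathsf B|}(X_{\mathsf B})$ for permutation-invariant measurable functions $f_m$.

The bootstrap of size $M\le c_0n$ satisfies (1) with $\pi_0=1-4^{-c_0}$, by negative association of the multinomial law [17]. Bernoulli subsampling also satisfies (1). Condition (2) allows any initialization, stopping rule or number of restarts that uses only the resample. It excludes warm starts from a fit to the full data.

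### 2.2 Mean-field inference in a symmetric mixture

Our running example is the $d$-dimensional version of the mixture in [11, Section 3.4.2]:
$$
X_i\mid\theta\sim\tfrac12N(\theta,I_d)+\tfrac12N(-\theta,I_d),\qquad\theta\sim N(0,\tau^{-1}I_d).\tag{1}
$$
Given observations $x_1,\dots,x_M$, the mean-field factor for $\theta$ is $N(m,(M+\tau)^{-1}I_d)$. After optimizing the label factors, the evidence lower bound is, up to a constant,
$$
\sum_t\log\cosh\langle x_t,m\rangle-\tfrac12(M+\tau)|m|^2.\tag{2}
$$
Coordinate ascent (CAVI) alternates $z_t\leftarrow\tanh\langle x_t,m\rangle$ and $m\leftarrow(M+\tau)^{-1}\sum_tz_tx_t$. With the hard assignments of [11], $\tanh$ is replaced by $\operatorname{sign}$.

## 3. Directions that survive bagging

### 3.1 A distribution-free characterization

Let $\bar F^{(i)}=E[F\mid X,\,i\notin\mathsf B]$ be the average over the replicates that omit observation $i$. It can be estimated without further fitting. Define the *influence*
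$$
\mathcal I=E\max_{i\le n}\|\bar F-\bar F^{(i)}\|^2
$$
and the *split-sample correlation*
$$
\mathcal S=\max_{A\subset[n]}\ \sup_{V,V'}\ E\big[V(X_A)^\top\bar F\,V'(X_{A^c})\big].
$$
The supremum is over $\mathbb R^d$-valued statistics with $E|V|^2\le1$ and $E|V'|^2\le1$.

**Theorem 3.1 (Characterization).** *There are constants $c,C,a>0$, depending only on $\pi_0$, such that for every sample space, every $P_0$, every $n$ and $d$, and every procedure,*
$$
c\,(\mathcal S^2+\mathcal I)\le\mathcal R\le C\,(\mathcal S^2+\mathcal I)^a.
$$

*Remark 1.* Let $k=1$, and let $\vartheta$ be a normalized draw from $Q^{\rm bvB}$. The expectation defining $\mathcal S$ is then $E[\langle V,\vartheta\rangle\langle V',\vartheta\rangle]$. It is large when two analysts holding disjoint data can each predict the fitted axis and also choose the same end of it. If the fits recover a population direction $u$, both can take $V=V'=u$.

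### 3.2 Noise with no identifiable axis

From now on the observations lie in $\mathbb R^d$.

**Definition 3.1.** A procedure is *symmetric* if, for all signs $s_i$ and all orthogonal matrices $O$,
$$
f_m(s_1Ox_1,\dots,s_mOx_m)=O\,f_m(x_1,\dots,x_m)\,O^\top.\tag{3}
$$

CAVI for (1), started from an isotropic random vector, is symmetric for any number of iterations and restarts. So is the global maximizer of (2), with ties broken symmetrically. The same applies to factor models with symmetric latent variables and an isotropic prior. Any algorithm becomes symmetric if its inputs receive random signs and a common random rotation, and the rotation is undone afterwards.

**Definition 3.2.** Let $N\ge5$. The law $P_0$ is *$(N,h)$-axis-free* if the following hold in some orthonormal basis.

1. $P_0$ is invariant under sign changes of the coordinates.
2. Each coordinate belongs to a set $\mathcal N$ of $N$ coordinates for which there is a law $P'$ with two properties. It is invariant under sign changes and under rotations of $\mathbb R^{\mathcal N}$. The Hellinger distance $\|\sqrt{dP_0^n}-\sqrt{dP'^n}\|_{L^2}$ is at most $h$.

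In words, $n$ observations cannot distinguish any axis from $N-1$ others. For $d\ge5$, every spherically symmetric law is $(d,0)$-axis-free.

**Theorem 3.2 (No split-sample correlation).**

1. *If the procedure is symmetric and $P_0$ is $(N,h)$-axis-free, then $\mathcal S\le h+\max\{N^{-1/2},\pi^{(N-1)/2}\}$.*
2. *Suppose that $d$ is even, that (3) holds for signed permutation matrices $O$, and that these matrices preserve $P_0$. Then $\mathcal S\le d^{-1/2}$.*

Part 2 covers sparse priors on the loadings and noise with i.i.d. symmetric coordinates. Whenever the bound tends to zero, Theorem 3.1 gives
$$
\mathcal R\to0\quad\Longleftrightarrow\quad\mathcal I\to0.
$$
On such data, ordinary variational bagging can retain a direction only through an influential observation.

*Remark 2.* The signs in (3) are needed. Let $P_0=N(0,I_d)$ and $M=n$, and let $F$ project onto the bootstrap mean. For two vectors $K^1,K^2$ of bootstrap counts, $\langle K^1,K^2\rangle/(|K^1||K^2|)\to1/2$. Hence $\mathcal R\to1/4$ as $n,d\to\infty$.

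### 3.3 Removing influential observations

In *$\eta$-smoothed bagging*, each replicate replaces $X_i$ by $\tilde X_i=X_i+\eta\xi_i$, with fresh standard normal $\xi_i$, and then resamples. This preserves Assumption 2.1 and symmetry. We say that $P_0$ satisfies $\mathrm{LSI}(L)$ if $\operatorname{Ent}_{P_0}(g^2)\le2L\,E_{P_0}|\nabla g|^2$ for all smooth $g$. A Gaussian law with covariance at most $LI_d$ is an example.

**Theorem 3.3 (Uniform influence bound).** *If $P_0$ satisfies $\mathrm{LSI}(L)$, then every $\eta$-smoothed procedure has*
$$
\mathcal I\le\frac{2\pi}{1-\pi}\,n^{-\eta^2/(2L+\eta^2)}.
$$

Combining the three theorems gives a bound in which the optimizer plays no role.

**Corollary 3.4 (No spurious directions).** *Let $P_0$ be $(N,h)$-axis-free and satisfy $\mathrm{LSI}(L)$. Then every symmetric $\eta$-smoothed procedure has*
$$
\mathcal R\le C\big(N^{-1}+h^2+n^{-\eta^2/(2L+\eta^2)}\big)^a,
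$$
*where $C$ and $a$ depend only on $\pi_0$.*

### 3.4 Illustrating examples

All three examples use the bootstrap with $M=n$.

#### 3.4.1 Gaussian noise with a general spectrum

**Proposition 3.5.** *Let $P_0$ be a centered Gaussian law whose covariance has eigenvalues $g(j/d)$, $j\le d$, for a positive Lipschitz function $g$ on $[0,1]$. Let $\eta\le1$ and $\eta^2\log n\to\infty$.*

1. *If $d/\sqrt n\to\infty$, then $\mathcal R\to0$ uniformly over symmetric smoothed procedures.*
2. *If $g(t)=2-t$ and $d\log d=o(\sqrt n)$, then the leading principal component has $\mathcal R\to1$.*

The dimension requirement given by Definition 3.2 is therefore sharp up to a logarithm.

#### 3.4.2 The two-component mixture

Generate both $\theta$ and the data from (1), with $\tau=d/\lambda$ and $d/n\to\gamma\in(0,\infty)$. Expectations now include $\theta$. Put
$$
\lambda_{\rm mf}=\frac{\sqrt\gamma}{2+\sqrt\gamma}\ <\ \lambda_{\rm post}=\sqrt\gamma\ <\ \lambda_{\rm bag}=\sqrt{\frac{\gamma}{1-e^{-1}}}.
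$$

**Proposition 3.6.** *Let $\eta\to0$ and $\eta^2\log n\to\infty$.*

1. *If $\lambda<\lambda_{\rm post}$, the matrix $F$ of the exact posterior satisfies $E\|F\|^2\to0$.*
2. *If $\lambda>\lambda_{\rm mf}$, there is $c>0$ such that, with probability tending to one, every local maximizer of (2) has $\|F\|_{\rm op}\ge c$. This holds on the original sample and on a smoothed resample.*
3. *If $\lambda<\lambda_{\rm bag}$, then $\mathcal R\to0$ uniformly over symmetric smoothed procedures. If $\lambda>\lambda_{\rm bag}$, some such procedure has $\liminf\mathcal R>0$.*

Parts 1 and 2 are versions of known facts [1, 12]. They show that for $\lambda_{\rm mf}<\lambda<\lambda_{\rm post}$, every mean-field optimum singles out a direction that cannot be correlated with $\theta$. Part 3 shows that the bagged posterior singles out none, in agreement with the exact posterior. The smoothing is asymptotically free: after rescaling, it only divides $|\theta|^2$ by $1+\eta^2$.

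#### 3.4.3 Farthest-point initialization

**Proposition 3.7.** *Let $P_0=N(0,I_d)$ and $d/(n\log n)\to\infty$. Fit (1), with $\tau=1$, by hard-assignment CAVI, started at the resampled observation of largest norm and run to convergence. If $\eta^2\log n=O(1)$, and in particular if $\eta=0$, then $\liminf\mathcal R>0$.*

This procedure is symmetric. By Corollary 3.4, it has $\mathcal R\to0$ if and only if $\eta^2\log n\to\infty$. So ordinary variational bagging can certify a direction in pure noise, even when every fit has converged.

*Remark 3.* Our bounds are in expectation. The exponent $a$ is small, and we do not know its best value. The results concern directions, and do not calibrate the lengths of credible intervals. Without smoothing, we characterize failure but do not verify $\mathcal I\to0$ for any particular optimizer.

## Appendix A. Proofs

Write $g=\sum_{T\subset[n]}g_T$ for the Hoeffding decomposition of a square-integrable function of $X$. Let $D_ig=\sum_{T\ni i}g_T$, which is $g$ minus its average over $X_i$. Put
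$$
w_\ell=\sum_{|T|=\ell}E\|\bar F_T\|^2,\qquad\kappa=\frac{2\pi}{1-\pi}.
$$
For $A\subset[n]$, let $\mathcal K_A:L^2(P_0^{A^c};\mathbb R^d)\to L^2(P_0^A;\mathbb R^d)$ be the integral operator with kernel $\bar F$. Then
$$
\|\mathcal K_A\|^2=\mathcal R=\sum_\ell w_\ell\le1,\qquad\mathcal S=\max_A\|\mathcal K_A\|_{\rm op}.\tag{4}
$$

### A.1 Two lemmas

The first lemma collects familiar effects of bagging. Part (ii) is a Hilbert-space form of the stability bound in [20].

**Lemma A.1.**

(i) *$E\|\bar F_T\|^2\le\pi^{|T|}E\|(F_{\mathsf B})_T\|^2$. Hence $\sum_{\ell\ge J}w_\ell\le\pi^J$.*

(ii) *For every data set, $\sum_i\|\bar F-\bar F^{(i)}\|^2\le\kappa$.*

*Proof.* (i) The component $(F_{\mathsf B})_T$ vanishes unless $T\subset\mathsf B$. Apply Cauchy–Schwarz to the average over $\mathsf B$, then use $\sum_TE\|(F_{\mathsf B})_T\|^2\le1$.

(ii) We have $\bar F^{(i)}-\bar F=E[F\zeta_i\mid X]$, where $\zeta_i=\mathbf 1\{i\notin\mathsf B\}/(1-\pi)-1$. The $\zeta_i$ are centered, with variance $v=\pi/(1-\pi)$ and a common covariance $\beta\le0$. Positive semidefiniteness gives $\beta\ge-v/(n-1)$. Their Gram matrix thus has norm $v-\beta\le2v$, and the claim follows from $\|F\|\le1$. ∎

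The second lemma is a fourth-moment matrix Rosenthal inequality, together with a special case of the $L^p$ boundedness of Hoeffding projections [6].

**Lemma A.2.**

(i) *Let $Z_i$ be finitely many independent centered random operators with bounded Hilbert–Schmidt norms, and let $Z=\sum_iZ_i$. Then*
$$
E\|Z\|_4^4\le\|EZZ^*\|^2+2\|EZ^*Z\|^2+\sum_iE\|Z_i\|^4.
$$

(ii) *For $G\subset[n]$, let $H_Gg=\sum_{|T\cap G|=1}g_T$. For bounded matrix-valued $g$, we have $E\|H_Gg\|^4\le7E\|g\|^4$.*

*Proof.* (i) Expand $E\operatorname{tr}(ZZ^*ZZ^*)$. Only terms with four equal indices or two pairs remain. The former sum to at most $\sum_iE\|Z_i\|^4$. The two adjacent pairings contribute at most $\|EZZ^*\|^2$ and $\|EZ^*Z\|^2$. For the crossing pairing,
$$
|\operatorname{tr}(Z_iZ_j^*Z_iZ_j^*)|\le\|Z_iZ_j^*\|^2=\operatorname{tr}(Z_i^*Z_iZ_j^*Z_j),
$$
which again gives at most $\|EZ^*Z\|^2$.

(ii) Condition on the variables outside $G$. Then $H_Gg=\sum_{i\in G}g_i$, where the $g_i=E[g\mid X_i]-Eg$ are independent and centered. Therefore
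$$
E\|H_Gg\|^4\le3\Big(\sum_iE\|g_i\|^2\Big)^2+\sum_iE\|g_i\|^4.
$$
The first term is at most $3E\|g\|^4$. The map $g\mapsto(g_i)_i$ has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. Riesz–Thorin interpolation bounds the second term by $4E\|g\|^4$. ∎

### A.2 Proof of Theorem 3.1

**Lower bound.** By (4), $\mathcal S^2\le\mathcal R$. Also $0\preceq\bar F^{(i)}\preceq\bar F/(1-\pi)$, so $\|\bar F^{(i)}\|\le\|\bar F\|/(1-\pi)$. Hence $\mathcal I\le4(1-\pi)^{-2}\mathcal R$.

**Upper bound.** Let $\varepsilon=\mathcal S^2+\mathcal I$. We may assume $\varepsilon\le1$. First,
$$
w_0=\|E\bar F\|^2\le\|E\bar F\|_{\rm op}\le\mathcal S\le\varepsilon^{1/4}.
$$
Now fix $1\le\ell\le n$.

*Step 1: reduction to a fourth moment.* Assign the indices independently and uniformly to $\ell$ blocks. A set of size $\ell$ meets every block with probability $\ell!/\ell^\ell\ge e^{-\ell}$. So for some partition $G_1,\dots,G_\ell$, the function
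$$
Q=H_{G_1}\cdots H_{G_\ell}\bar F
$$
has $E\|Q\|^2\ge e^{-\ell}w_\ell$. It is an orthogonal projection of $\bar F$, and $\bar F$ is positive semidefinite with trace at most one. Thus
$$
e^{-\ell}w_\ell\le E\|Q\|^2=E\operatorname{tr}(\bar FQ)\le E\|Q\|_{\rm op}\le\big(E\|Q\|_4^4\big)^{1/4}.\tag{5}
$$

*Step 2: removing one block at a time.* We iterate Lemma A.2(i), as is done for matrix chaoses in [15]. For $0\le b\le\ell$ and $\alpha\subset[b]$, let $Q^{b,\alpha}$ be the integral operator with kernel $Q$ defined as follows:

- the blocks in $\alpha$ are its output variables;
- the blocks in $[b]\setminus\alpha$ are its input variables;
- the blocks after $b$ remain random.

Put $m_b=\max_\alpha E\|Q^{b,\alpha}\|_4^4$, so that $m_0=E\|Q\|_4^4$.

Let $b<\ell$, and condition on the blocks after $b+1$. Then $Z=Q^{b,\alpha}$ is a sum of independent centered operators $Z_i$, $i\in G_{b+1}$, where $Z_i$ has kernel $D_iQ$. Integrating over $G_{b+1}$ gives
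$$
EZZ^*=Q^{b+1,\alpha}(Q^{b+1,\alpha})^*,\qquad EZ^*Z=(Q^{b+1,\alpha'})^*Q^{b+1,\alpha'},
$$
where $\alpha'=\alpha\cup\{b+1\}$. Moreover, $\|Z_i\|^2$ is the average of $\|D_iQ\|^2$ over the first $b$ blocks. Lemma A.2(i) and Jensen's inequality yield
$$
m_b\le3m_{b+1}+\sum_{i\in G_{b+1}}E\|D_iQ\|^4.
$$

For $b=\ell$, let $A$ be the union of the blocks in $\alpha$. Then $Q^{\ell,\alpha}$ is $\mathcal K_A$ multiplied on each side by an orthogonal projection. By (4), $m_\ell\le\max_A\|\mathcal K_A\|_{\rm op}^2\|\mathcal K_A\|^2\le\mathcal S^2$. Therefore
$$
E\|Q\|_4^4\le3^\ell\Big(\mathcal S^2+\sum_{i=1}^nE\|D_iQ\|^4\Big).\tag{6}
$$

*Step 3: the influence term.* The operators $D_i$ and $H_G$ commute. Since $\bar F^{(i)}$ does not depend on $X_i$, we have $D_i\bar F=D_i(\bar F-\bar F^{(i)})$. Lemmas A.2(ii) and A.1(ii) give
$$
\sum_iE\|D_iQ\|^4\le16\cdot7^\ell\sum_iE\|\bar F-\bar F^{(i)}\|^4\le16\cdot7^\ell\kappa\,\mathcal I.
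$$
As $e\cdot21^{1/4}<6$, (5) and (6) imply $w_\ell\le C6^\ell\varepsilon^{1/4}$.

*Step 4: summation.* By Lemma A.1(i), for every integer $J\ge0$,
$$
\mathcal R\le C6^J\varepsilon^{1/4}+\pi_0^J.
$$
Take $J=\lfloor\log(\varepsilon^{-1/4})/\log(6/\pi_0)\rfloor$, or let $J\to\infty$ if $\varepsilon=0$. This proves the theorem with $a=\log(1/\pi_0)/\{4\log(6/\pi_0)\}$. ∎

### A.3 Proof of Theorem 3.2

We show that symmetry forces the singular values of $\mathcal K=\mathcal K_A$ to repeat, so that the Hilbert–Schmidt bound (4) makes them small. This multiplicity argument is familiar from [19, 13].

If an orthogonal matrix $O$ preserves $P_0$, then $(U_OV)(x)=OV(O^{-1}x)$ is unitary on both $L^2$ spaces. Here $O^{-1}$ acts on every observation. By (3),
$$
U_O\mathcal K=\mathcal KU_O,\qquad U_{-I_d}\mathcal K=-\mathcal K.\tag{7}
$$
The second identity uses sign changes of the observations in $A$ alone.

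For $\Gamma\subset[d]$, let
$$
\Pi_\Gamma=2^{-d}\sum_\sigma\Big(\prod_{j\in\Gamma}\sigma_{jj}\Big)U_\sigma,
$$
where $\sigma$ ranges over diagonal sign matrices. These are mutually orthogonal projections that sum to the identity and commute with $\mathcal K$. Since $U_{-I_d}\Pi_\Gamma=(-1)^{|\Gamma|}\Pi_\Gamma$, (7) gives $\Pi_\Gamma\mathcal K=0$ for even $|\Gamma|$. Thus
$$
\|\mathcal K\|_{\rm op}=\max_{|\Gamma|\text{ odd}}\|\Pi_\Gamma\mathcal K\|_{\rm op},\qquad\sum_\Gamma\|\Pi_\Gamma\mathcal K\|^2\le1.
$$

**Part 2.** By permutation symmetry, $\|\Pi_\Gamma\mathcal K\|$ depends only on $|\Gamma|$. When $d$ is even, there are at least $d$ sets of each odd size. Hence $\|\Pi_\Gamma\mathcal K\|^2\le1/d$.

**Part 1.** Fix $\Gamma$ of odd size and $j\in\Gamma$. Take $\mathcal N\ni j$ and $P'$ from Definition 3.2, and let $\mathcal K'$ be the operator with kernel $\bar F$ under $P'$.

The kernel of $\Pi_\Gamma\mathcal K$ does not depend on the underlying law, and its norm is at most one pointwise. Represent both operators on $L^2$ of a common dominating measure, by multiplying this kernel by the square root of the joint density. Their Hilbert–Schmidt distance is then at most $h$. It remains to bound $s=\|\Pi_\Gamma\mathcal K'\|_{\rm op}$.

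Suppose $s^2>1/N$. Choose a unit vector $V$ in the range of $\Pi_\Gamma$ with $\mathcal K'\mathcal K'^*V=s^2V$. The eigenspace containing $V$ has dimension at most $s^{-2}<N$, and it is invariant under $SO(\mathcal N)$. For $N\ge5$ the Lie algebra $\mathfrak{so}(N)$ is simple, so it has no nontrivial orthogonal representation of dimension below $N$. Hence $V$ is fixed by $SO(\mathcal N)$. As $j\in\Gamma$, reflecting coordinate $j$ changes the sign of $V$. Consequently,
$$
U_OV=\det(O)V\qquad\text{for all }O\in O(\mathcal N).
$$
Each Hoeffding component $V_T$ inherits this identity. After averaging over the group, we may assume it holds pointwise.

Let $|T|\le N-2$. For each $x_T$, there are two orthogonal unit vectors $u\in\mathbb R^{\mathcal N}$ perpendicular to all $x_i$, $i\in T$. Applying the identity to $O=I_d-2uu^\top$ shows that $V_T(x_T)$ is parallel to both. So $V_T=0$.

Finally, $s=E_{P'}\langle\bar F,VV'^\top\rangle$ for some unit $V'$. The function $VV'^\top$ has $L^2$ norm one and no Hoeffding component of order below $N-1$. Lemma A.1(i), applied under $P'$, gives $s^2\le\pi^{N-1}$. ∎

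### A.4 Proof of Theorem 3.3

We first show that, for bounded $g\ge0$ and $r=2+\eta^2/L$,
$$
\big\|E[g(\tilde X)\mid X]\big\|_{L^r}\le\|g(\tilde X)\|_{L^2}.\tag{8}
$$
This is Gross's argument [14], run along the heat flow as in [9]. We may assume that $g$ is bounded away from zero.

Let $Y_t$ be Brownian motion in $\mathbb R^{nd}$ started at $X$. By tensorization and convolution, its law satisfies $\mathrm{LSI}(L+t)$. For $t<\eta^2$, write $E[g(Y_{\eta^2})\mid Y_t]=u_t(Y_t)$, and put $r(t)=1+(L+\eta^2)/(L+t)$. Itô's formula gives
$$
\frac{d}{dt}\log\|u_t(Y_t)\|_{L^{r(t)}}=\frac1{Eu_t^r}\Big\{\frac{r'}{r^2}\operatorname{Ent}(u_t^r)+\frac{r-1}2E\big[u_t^{r-2}|\nabla u_t|^2\big]\Big\}.
$$
Here $r'=-(r-1)/(L+t)$, and the log-Sobolev inequality gives
$$
\operatorname{Ent}(u_t^r)\le\tfrac12(L+t)r^2E\big[u_t^{r-2}|\nabla u_t|^2\big].
$$
So the derivative is nonnegative, which proves (8).

Let $\bar F_0$ be the bagged output without smoothing, and let $g_i=\|\bar F_0-\bar F_0^{(i)}\|$. Lemma A.1(ii) and exchangeability give $Eg_i(\tilde X)^2\le\kappa/n$. Also $\|\bar F-\bar F^{(i)}\|\le E[g_i(\tilde X)\mid X]$. By (8),
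$$
\mathcal I\le\Big(\sum_iE\|\bar F-\bar F^{(i)}\|^r\Big)^{2/r}\le\kappa\,n^{2/r-1}=\kappa\,n^{-\eta^2/(2L+\eta^2)}.\qquad∎
$$

### A.5 Proof of Proposition 3.5

**Part 1.** Replace $N$ consecutive eigenvalues by their mean. Each changes by $O(N/d)$. Bounding the squared Hellinger distance by the Kullback–Leibler divergence gives $h^2=O(nN^3/d^2)$. Take $N=\lfloor(d^2/n)^{1/4}\rfloor$ and apply Corollary 3.4.

**Part 2.** In the population eigenbasis, write the second-moment matrix of the resample as $\operatorname{diag}(2+\eta^2-j/d)+\Delta$. Since $E\Delta_{jl}^2=O(1/n)$,
$$
\delta:=\big\|(\Delta_{jl}/\sqrt{jl})_{j,l}\big\|=O_P\big((1+\log d)/\sqrt n\big).
$$
Let $u$ be the leading eigenvector, and put $t=\sum_j(j-1)u_j^2$. Comparing the Rayleigh quotients at $u$ and $e_1$ gives
$$
t/d\le u^\top\Delta u-\Delta_{11}\le\delta(t+2).
$$
As $d\delta\to0$, we obtain $t\to0$ and $uu^\top\to e_1e_1^\top$ in probability. ∎

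### A.6 Proof of Proposition 3.6

We use the second-moment calculation of [1]. Let $\mathcal L_\theta$ be the likelihood ratio of $n'$ observations from (1) with respect to pure noise, and write $E_0$ for expectation under pure noise. Then
$$
E_0\mathcal L_\theta\mathcal L_{\theta'}=\cosh^{n'}\langle\theta,\theta'\rangle\le\exp\big(n'\langle\theta,\theta'\rangle^2/2\big).
$$
Fix $\lambda'>\lambda$. Let $\nu$ be the restriction of the prior to $\{|\theta|^2\le\lambda'\}$, which has mass $1-o(1)$. The cosine $\rho$ between two independent uniform directions has even moments at most those of $N(0,1/d)$. So if $\limsup n'\lambda'^2/d<1$,
$$
\iint E_0\mathcal L_\theta\mathcal L_{\theta'}\,d\nu\,d\nu=O(1),\qquad\iint\rho^2\,E_0\mathcal L_\theta\mathcal L_{\theta'}\,d\nu\,d\nu=O(1/d).\tag{9}
$$

**Part 1.** Take $n'=n$ and $\lambda'<\sqrt\gamma$. Let $\mathcal L$ be the prior average of $\mathcal L_\theta$. Splitting according to whether $\mathcal L<\epsilon$ gives
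$$
E\|F\|^2\le o(1)+E_0\Big[\mathcal L^{-1}\iint\rho^2\mathcal L_\theta\mathcal L_{\theta'}\,d\nu\,d\nu\Big]\le o(1)+\epsilon+O\big((\epsilon d)^{-1}\big).
$$
Since $\epsilon>0$ is arbitrary, the claim follows.

**Part 2.** Project the data onto $\theta^\perp$, and let $u$ be the leading right singular vector of the resulting Gaussian matrix. Then $Xu$ has a uniformly distributed direction, and $|Xu|^2/n\to(1+\sqrt\gamma)^2$.

Let $x_1,\dots,x_n$ be the sample or a smoothed resample, and put $y_t=\langle x_t,u\rangle$. In either case, in probability,
$$
n^{-1}\sum_ty_t^2\to(1+\sqrt\gamma)^2,\qquad n^{-1}\sum_ty_t^4\to3(1+\sqrt\gamma)^4.
$$
With $K$ the vector of counts, with probability tending to one we also have, for all $m$,
$$
\sum_t|\langle x_t,m\rangle|\le|K|\,\|\tilde X\|_{\rm op}|m|\le Cn|m|.
$$

At a local maximizer of (2), the second derivative along $u$ is nonpositive. By Cauchy–Schwarz and $\tanh^4y\le|y|$,
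$$
n+d/\lambda\ge\sum_ty_t^2\big(1-\tanh^2\langle x_t,m\rangle\big)\ge n\big\{(1+\sqrt\gamma)^2-o(1)-C|m|^{1/2}\big\}.
$$
The condition $\lambda>\lambda_{\rm mf}$ means $(1+\sqrt\gamma)^2>1+\gamma/\lambda$. So $|m|$ is bounded away from zero. Cauchy–Schwarz then gives $\|F\|_{\rm op}\ge|m|^2/E_q|\theta|^2\ge|m|^2/(|m|^2+\lambda)$.

**Part 3.** Let $\pi_*=1-e^{-1}$ and $\lambda<\lambda_{\rm bag}$. Choose $p\in(\pi_*,1)$ and $\lambda'>\lambda$ with $\lambda'^2\pi_*(2-p)<\gamma$.

Given $\theta$, form $X'$ by keeping each observation with probability $p$ and redrawing it otherwise. Put $Z=\operatorname{tr}\{F_{\mathsf B}(X)F_{\mathsf B}(X')\}\in[0,1]$. For large $n$, Lemma A.1(i), applied given $\theta$, yields
$$
\mathcal R\le E\sum_Tp^{|T|}\|(F_{\mathsf B})_T\|^2=EZ.
$$
Given the bag and the redrawn indices, $Z$ is a function of $n'$ observations, where $n'/n\to\pi_*(2-p)$ in probability. By (9) and Cauchy–Schwarz, $EZ\le o(1)+C(E_0Z)^{1/2}$.

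Under pure noise, $E_0[Z\mid\mathsf B]$ is the value of $\mathcal R$ for an auxiliary procedure on $|\mathsf B|$ observations. It keeps each observation with probability $\sqrt p$, replaces the others by fresh standard normal vectors, and applies $f_{|\mathsf B|}$. Indeed, this multiplies the component indexed by $T$ by $p^{|T|/2}$. The auxiliary procedure is symmetric and $\eta$-smoothed, and it satisfies Assumption 2.1 with $\pi_0=\sqrt p$. Since $|\mathsf B|/n\to\pi_*$, Corollary 3.4 gives $E_0Z\to0$, uniformly over procedures.

If $\lambda>\lambda_{\rm bag}$, let $F$ project onto the leading right singular vector of the distinct resampled observations. Their aspect ratio tends to $\gamma/\pi_*$. In a rank-one Gaussian model, this vector has non-vanishing correlation with $\theta$ when the limit of $|\theta|^4$ exceeds the limiting aspect ratio [4]. Hence $\mathcal R\ge(E[\theta^\top F\theta/|\theta|^2])^2$ is bounded away from zero. ∎

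### A.7 Proof of Proposition 3.7

Consider two replicates $r=1,2$, with smoothed data $\tilde X^r=X+\eta\xi^r$ and counts $K^r$.

*Step 1: both fits may start from the same observation.* Put
$$
t_j^r=\frac{|\tilde X_j^r|^2/(1+\eta^2)-d}{\sqrt{2d}}.
$$
Choose $b$ with $n\bar\Phi(b)=1/8$, where $\bar\Phi$ is the standard normal tail. Then $b\sim\sqrt{2\log n}=o(d^{1/6})$. By Cramér's moderate deviation theorem, standardized chi-square tails at levels of order $b$ are asymptotic to normal tails.

Let $\mathcal E_i$ be the event that $|X_i|^2>d+(1+\eta^2)b\sqrt{2d}$ and that, for both $r$,
$$
\langle X_i,\xi_i^r\rangle\ge0,\qquad d\le|\xi_i^r|^2\le2d.
$$
Since $\eta^2b^2=O(1)$, we have $P(\mathcal E_i)\ge c/n$. On $\mathcal E_i$, both $t_i^r$ exceed $b$, and the angle between $\tilde X_i^1$ and $\tilde X_i^2$ is $O(\eta)$.

Let $\mathcal E_i'$ be the event that $i$ lies in both bags and that $t_j^r\le b$ for all $j\ne i$ and both $r$. It is independent of $\mathcal E_i$, and its probability is at least $\pi^2(3/4-o(1))$. The events $\mathcal E_i\cap\mathcal E_i'$ are disjoint, so their union has probability bounded away from zero. On the $i$th event, both fits start from observation $i$.

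It remains to study two fits started from observation $i$. The statements below hold with conditional probability tending to one given $\mathcal E_i$, and hence also given $\mathcal E_i\cap\mathcal E_i'$.

*Step 2: CAVI stops after one sweep.* This is the freezing of Lloyd's algorithm studied in [18]. Drop the superscript $r$. The first sweep gives $z_j=\operatorname{sign}\langle\tilde X_j,\tilde X_i\rangle$ and $m=(n+1)^{-1}\sum_lK_lz_l\tilde X_l$.

Let $\perp$ denote the component perpendicular to $\tilde X_i$. The vectors $\tilde X_j^\perp$, $j\ne i$, are independent Gaussians, independent of the labels. So, simultaneously for all $j\ne i$ in the bag,
$$
(n+1)z_j\langle\tilde X_j,m\rangle\ge|\tilde X_j^\perp|^2+z_j\Big\langle\tilde X_j^\perp,\sum_{l\ne j}K_lz_l\tilde X_l^\perp\Big\rangle\ge\frac d2-C\sqrt{nd\log n}>0.
$$
For $j=i$ the left side is clearly positive. Thus no label changes.

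*Step 3: the fits overlap.* Given the variables of observation $i$, the pairs $(z_j^1,z_j^2)$, $j\ne i$, are independent, and each agrees with probability $1-o(1)$. Hence
$$
\sum_jK_j^1K_j^2z_j^1z_j^2\sim n,\qquad\sum_j(K_j^r)^2\sim2n.
$$
Also $\tilde X^r(\tilde X^s)^\top/d\to I_n$ in operator norm for $r,s\in\{1,2\}$. The exceptional event has probability $O(e^{-n})$, so this remains true given $\mathcal E_i$.

Therefore $\langle m^1,m^2\rangle\sim d/n$ and $|m^r|^2\sim2d/n$. A variational draw adds independent isotropic noise whose squared norm is asymptotic to $d/n$. The cosine between the two draws tends to $1/3$. Together with Step 1, this gives $\liminf\mathcal R>0$. ∎

## References

1. J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 2018.
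2. R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
3. S. Ben-David, U. von Luxburg and D. Pál. A sober look at clustering stability. *COLT*, 2006.
4. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
5. C. Bordenave, G. Lugosi and N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields*, 2020.
6. J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.
7. M. Celentano, Z. Fan and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.*, 2023.
8. S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381, 2009.
9. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
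10. R. Eldan. A simple approach to chaos for $p$-spin models. arXiv:2004.14885, 2020.
11. S. Fan, I. Ohn, D. Dunson and L. Lin. Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594, 2025.
12. B. Ghorbani, H. Javadi and A. Montanari. An instability in variational inference for topic models. arXiv:1802.00568, 2018.
13. W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.
14. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
15. U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 1993. See also A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, Matrix chaos inequalities and chaos of combinatorial type, *STOC*, 2025.
16. J. H. Huggins and J. W. Miller. Robust inference and model criticism using bagged posteriors. arXiv:1912.07104, 2019.
17. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
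18. R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.
19. P. Sarnak and X. Xue. Bounds for multiplicities of automorphic representations. *Duke Math. J.*, 1991.
20. J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *J. Mach. Learn. Res.*, 2024.
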